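# On Voting Hierarchies of t-wise Independent Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth-$d$ tree of three-way majority votes can turn $3^d$ classifiers of performance $(2/3)^d$ into a perfect classifier, provided their errors are suitably dependent. We determine how much of this gain survives when every $t$ of the classifiers err independently. For $t$ a power of two, the least performance that can be made perfect is $(2/3)^{d/t^{\kappa}}$, up to an absolute constant factor, where
$$\kappa=\log_2\log_{3/2}3=1.438\ldots$$
For any fixed performance below $1/2$ and every $t$, the least depth at which the tree can be perfect is $\Theta(t^\kappa)$. We prove the corresponding results for all regular $k$-of-$n$ hierarchies with $\sqrt n<k<n$.

**Keywords:** Ensembles, Hierarchical Voting, Recursive Majority, Limited Independence, Jury Theorems.

## 1 Introduction

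Matan (1996) found the best and worst performance of a majority vote, given the performances of its members. He noted that a hierarchy can outdo a flat vote: two levels of three-way votes can raise performance $g$ to $2.25g$. He also proposed tightening such bounds with information on how the members agree.

We ask how far information of this kind can improve the bounds for hierarchies. Suppose that the joint errors of any $t$ members are exactly those of independent classifiers. Matan's setting is $t=1$, and the classical independent model lies at the other extreme.

For regular trees in which each classifier votes once, we prove matching bounds between these extremes. For weak members and three-way votes, each step in the sequence $t=1,2,4,\dots$ multiplies the depth needed for perfect performance by about $2.71$. In the other direction, $N$ competent members are guaranteed to form a reliable hierarchy once $t$ is a large multiple of $(\log N)^{0.695\ldots}$. At a small multiple, the hierarchy can be wrong on every pattern.

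## 2 A Motivating Example

**Example 1 (Pairwise independence).** Matan exhibits two ensembles of three 50% classifiers whose majorities perform at 25% and 75%. Writing 1 for a correct vote, their vote vectors are uniform on
$$\{111,100,010,001\}\qquad\text{and}\qquad\{000,011,101,110\}.$$
Both are pairwise independent. For this single vote, knowledge of pairs improves neither bound.

A deep tree behaves differently. We ignore constant factors for the moment. Let $g$ be small, and choose $L$ with $(3/2)^Lg\approx1/2$. With unrestricted dependence, about $L$ levels suffice for perfect performance.

A subtree of depth $L$ needs $2^L$ correct leaves, which is twice the expected number. Under pairwise independence, Chebyshev's inequality bounds its performance by roughly $g(3/4)^L\approx g^{1.71}$. Each further level gains at most a factor $3/2$, so another $1.71L$ levels are needed. The total is $2.71L$.

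With fourwise independence the argument can be applied again, to these deeper subtrees, and so on. Our main task is to construct ensembles showing that this repeated use of Chebyshev's inequality is essentially optimal.

## 3 Performance Bounds on Hierarchical Ensembles

Fix integers $n,k$ with $\sqrt n<k<n$. The *$k$-of-$n$ hierarchy of depth $d$* is the complete $n$-ary tree with one classifier at each of its $n^d$ leaves. An internal node is correct when at least $k$ of its children are correct. This includes every simple or special majority short of unanimity.

For a random pattern, let $z_i\in\{0,1\}$ indicate that classifier $i$ is correct, and let $F_d(z)$ indicate that the root is correct. Every distribution of $z$ arises from some ensemble, since $z$ itself may serve as the pattern.

A *$(t,g)$-ensemble* is a distribution in which each $z_i$ has mean $g$ and any $t$ or fewer of the $z_i$ are independent. Define
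$$G(d,t,g)=\max_{(t,g)\text{-ensembles}}\Pr[F_d=1],\qquad g_{\min}(d,t)=\inf\{g:G(d,t,g)=1\}.$$
The function $G$ is nonincreasing in $t$. It is nondecreasing in $g$, because zeros can be turned into ones independently. Independent copies show that $G(d,t,g)=1$ implies $G(d+1,t,g)=1$.

Put
$$a=\tfrac12\ln\frac{k^2}{n},\qquad b=\ln\frac nk,\qquad y=\frac{\ln n}{b}=2+\frac{2a}{b},\qquad \kappa=\log_2y. \tag{1}$$
Then $a,b>0$, $y>2$ and $\kappa>1$.

**Theorem 1.** *There is a constant $C=C(n,k)$ such that for all $d\ge0$ and $t\ge1$,*
$$\frac1C\Big(\frac kn\Big)^{d/\tau^\kappa}\ \le\ g_{\min}(d,t)\ \le\ C\Big(\frac kn\Big)^{d/t^\kappa}, \tag{2}$$
*where $\tau$ is the largest power of two not exceeding $t$. If $g$ is below the left side, then $G(d,t,g)\le1/2$.*

Let $g_*$ be the supremum of those $g$ for which fully independent members give a performance tending to 0 as $d\to\infty$. It is positive because $k\ge2$, and it equals $1/2$ for simple majority.

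**Theorem 2.** *Fix $0<g<g_*$. There are $c,C>0$, depending only on $n,k,g$, such that for all $d,t\ge1$:*

*(a) $G(d,t,g)=1$ if $d\ge Ct^\kappa$, and $G(d,t,g)\le e^{-cd}$ if $d\le ct^\kappa$.*

*(b) If $C\ln t\le d\le ct^\kappa$, then*
$$\exp(-Ct\,d^{1-1/\kappa})\ \le\ G(d,t,g)\ \le\ \exp(-ct\,d^{1-1/\kappa}).$$

After fixing notation, we bound performance from above and then construct ensembles that meet the bounds.

### Notation

Write $\ell=\ln(1/g)$ and $\sigma^2=g(1-g)$. Expectations, densities and the $L^2$ norm $\|\cdot\|$ refer to fully independent bits of mean $g$. The functions $\chi_S=\prod_{i\in S}(z_i-g)/\sigma$ form an orthonormal basis.

For $f=\sum_S\hat f(S)\chi_S$, let $f^{=s}$ and $f^{\le s}$ be the parts with $|S|=s$ and $|S|\le s$. The *degree* and the *order* of $f$ are the largest and smallest $s$ with $f^{=s}\ne0$. The zero function has infinite order. A density $1+\Delta$ is a $(t,g)$-ensemble exactly when $\Delta$ has order greater than $t$. We write $f_v$ for a copy of $f$ evaluated on the leaves of a subtree $v$.

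Let $\partial_if=f|_{z_i=1}-f|_{z_i=0}$ and $\partial_A=\prod_{i\in A}\partial_i$. Define
$$\|f\|_*^2=\max_A\|\partial_Af\|^2=\max_A\ \sigma^{-2|A|}\sum_{S\supseteq A}\hat f(S)^2, \tag{3}$$
where $A$ may be empty. We use one external result, the global hypercontractive inequality of Keevash, Lifshitz, Long and Minzer (2019, Theorem 1.3 and Lemma 3.6). For $g\le1/2$ and $f$ of degree at most $r$, it gives
$$\mathbb Ef^4\le625^r\,\|f\|_*^2\,\|f\|^2. \tag{4}$$
In particular, $\|f\|_4\le5^r\|f\|_*$ and $\mathbb Ef^4\le(1250/g)^r\|f\|^4$.

### Upper Bound

A *majorant* of $F_h$ is a function $P\ge F_h$. If its degree is at most $t$, then $G(h,t,g)\le\mathbb EP$.

**Lemma 3.** *Let $g\le1/2$, let $P$ be a majorant of $F_h$ of degree at most $r$, and let $L\ge0$ be an integer with $e^{bL}\,\mathbb EP\le1/2$. Then $F_{h+L}$ has*

- *a majorant of degree at most $r$ and mean at most $1/2$, and*
- *a majorant $Q$ of degree at most $2r$ with $\mathbb EQ\le4e^{-2aL}\operatorname{Var}P$.*

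*If $n^L\ge(1250/g)^r$, then also $\|Q\|\le8e^{-2aL}\operatorname{Var}P$.*

*Proof.* Let $v$ range over the $m=n^L$ subtrees of depth $h$. If the root is correct, at least $k^L$ of them are correct. Hence $k^{-L}\sum_vP_v$ is the first majorant.

Put $X=\sum_v(P_v-\mathbb EP)$. A correct root forces $X\ge k^L/2$, so $Q=4k^{-2L}X^2$ is a majorant with the stated mean. Under the last hypothesis, (4) gives
$$\mathbb EX^4\le\big(3m^2+m(1250/g)^r\big)(\operatorname{Var}P)^2\le4m^2(\operatorname{Var}P)^2,$$
which is the required bound on $\|Q\|$. ∎

We iterate the lemma. Set
$$\alpha_0=b+\ln2,\qquad \alpha_1=\ln8+(y-2)\alpha_0,\qquad \alpha_2=y(\alpha_0+\alpha_1).$$
Define
$$\beta_0=\ell,\qquad\beta_1=(y-1)\ell-\alpha_1,\qquad\beta_{j+1}=y\beta_j-\alpha_1\quad(j\ge1),$$
and put $L_j=\lfloor(\beta_j-\ln2)/b\rfloor$ and $d_j=L_0+\dots+L_{j-1}$. Since $bL_j\ge\beta_j-\alpha_0$, solving the recurrence gives, for all $j\ge0$,
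$$bL_j\ge y^{j-1}\big((y-1)\ell-\alpha_2\big),\qquad b\,d_{j+1}\ge y^j(\ell-\alpha_2). \tag{5}$$
For the second inequality, add $bL_0\ge\ell-\alpha_0$ to the first inequality at indices $1,\dots,j$.

As $y>2$, there is $g_1=g_1(n,k)\le1/16$ such that $(y-1)\ell-\alpha_2\ge\ell+\ln1250$ whenever $g\le g_1$. For such $g$,
$$n^{L_j}\ge(1250/g)^{2^j},\qquad y^{j-1}\ell\le bL_j\le\beta_j\le y^j\ell. \tag{6}$$

Start with $P_0=z$, whose mean and variance are at most $e^{-\ell}$. Apply Lemma 3 to $P_j$ with $L=L_j$, and call the resulting square $P_{j+1}$. Then
$$\|P_{j+1}\|\le8e^{-(y-2)(\beta_j-\alpha_0)}\operatorname{Var}P_j=e^{\alpha_1-(y-2)\beta_j}\operatorname{Var}P_j.$$
By induction, $P_j$ is a majorant of $F_{d_j}$ of degree at most $2^j$, and $\mathbb EP_j\le\|P_j\|\le e^{-\beta_j}$ for $j\ge1$. Together with (6), this justifies each successive application of the lemma.

*Proof of the left side of (2).* Let $\tau=2^j$. Suppose that $g\le g_1$ and $\ell\ge\alpha_2+bd/\tau^\kappa$. By (5), $d\le d_{j+1}$, so $d_i\le d\le d_{i+1}$ for some $i\le j$. The first majorant of Lemma 3, applied to $P_i$, gives $G(d,t,g)\le1/2$. Thus any $C\ge\max(e^{\alpha_2},1/g_1)$ works. ∎

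*Proof of the upper bounds in Theorem 2.* We claim that every $F_h$ has a majorant with
$$\text{degree}\le C_1(1+h)^{1/\kappa},\qquad\text{mean}\le e^{-c_1(1+h)}, \tag{7}$$
where $c_1,C_1>0$ may depend on $g$.

Suppose first that $g\le g_1$, and choose $j$ with $d_j\le h<d_{j+1}$. Lemma 3, applied to $P_j$ with $L=h-d_j$, gives degree at most $2^{j+1}$ and mean at most $4e^{-\beta_j}\le e^{-\beta_j/2}$. By (6), both $1+h$ and $\beta_j$ are $\Theta(y^j)$. This proves (7).

For $g_1<g<g_*$, choose $m_0$ with $g'=\mathbb EF_{m_0}\le g_1$. If $h\ge m_0$, substitute copies of $F_{m_0}$ into the majorant of $F_{h-m_0}$ for performance $g'$. This preserves its mean and multiplies its degree by at most $n^{m_0}$. For the finitely many $h<m_0$, use $F_h$ itself.

The upper bound in (a) follows from (7) with $h=d$.

For (b), take $c<1$, so that $t\ge2$, and put $L=\lceil\log_kt\rceil$. For large $C$, the hypothesis $d\ge C\ln t$ gives $L\le d/2$ and $n^L\le e^{c_1d/4}$. Let $P$ be the majorant (7) of $F_{d-L}$. Its degree is at most $r=\lceil C_1(1+d)^{1/\kappa}\rceil$, and $r\le t$ if $c$ is small.

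Put $q=\lfloor t/r\rfloor$, so that $t/(2r)\le q\le k^L$. The sum of all products of $q$ distinct copies $P_v$ is a majorant of $F_d$ of degree at most $t$. Its mean is at most $(n^L\mathbb EP)^q\le e^{-c_1dq/4}$, as required. ∎

### Lower Bound

We build a perfect ensemble one level at a time. At each node, $k$ random children are made correct. The other $n-k$ children are free, and we use them to cancel the correlations that this creates. Correlations are cancelled one degree at a time, each after it has become sufficiently dilute.

The following lemma supplies the cancelling distributions.

**Lemma 4.** *Let $g\le1/2$. Suppose that $\Psi$ has mean zero, degree at most $r$, and $\|\Psi\|_*\le\frac12\,225^{-r}$. Then there is a density $1+\psi$ with*
$$\psi^{\le r}=\Psi,\qquad\|\psi-\Psi\|\le\|\Psi\|_*.$$
*It is invariant under every permutation of coordinates that fixes $\Psi$.*

*Proof.* Let $f,f'$ have degree at most $r$. The identity
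$$\partial_i(ff')=(\partial_if)f'+f\,\partial_if'+(1-2z_i)\,\partial_if\,\partial_if'$$
shows that $|\partial_A(ff')|\le\sum_{A_1\cup A_2=A}|\partial_{A_1}f|\,|\partial_{A_2}f'|$. Only $|A|\le2r$ matters, so there are at most $9^r$ terms. Cauchy–Schwarz and (4) now give
$$\|ff'\|_*\le225^r\|f\|_*\|f'\|_*.$$

Let $\delta=\|\Psi\|_*$. By (3), truncation does not increase $\|\cdot\|_*$. Hence, on functions of degree at most $r$, the map
$$U\mapsto\tfrac12\big(\Psi-(U^2)^{\le r}\big)$$
preserves the ball $\|U\|_*\le\delta$ and has Lipschitz constant at most $1/2$ there. Let $U$ be its unique fixed point in the ball, and put $1+\psi=(1+U)^2$.

Then $\psi^{\le r}=\Psi$, so $1+\psi$ is a nonnegative function of mean one. Also $\|\psi-\Psi\|\le\|U^2\|\le225^r\delta^2\le\delta$. Invariance follows from uniqueness. ∎

**The schedule.** Assume $g\le1/2$. Let $K_0\ge1$ be a large constant, depending only on $n$ and $k$, with $\zeta=e^{-bK_0/2}\le1/2$. Put
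$$K=\ell/b+2K_0,\qquad H(s)=Ks^\kappa-K_0s.$$
On $[1,\infty)$, the function $H$ is convex with slope at least $K_0$.

Let $h_0=-1$ and $h_r=\lfloor H(r)\rfloor$ for $r\ge1$. *Stage $r$* consists of the steps from depth $h$ to depth $h+1$ with $h_{r-1}<h\le h_r$. Its last step will cancel degree $r$.

Fix the number $R$ of stages. Let $W=bH/2$ on $[1,2R]$, and continue $W$ along its tangent line beyond $2R$. For $f$ of mean zero, define
$$w_h(s)=e^{-ah-W(s)},\qquad |f|_h=\sum_{s\ge1}w_h(s)\,\|f^{=s}\|.$$

Let $h$ belong to stage $r\le R$. For $s,s'\ge r$, convexity and (1) give
$$W(s+s')-W(s)-W(s')\ge W(2r)-2W(r)=aKr^\kappa.$$
With $\eta_h=e^{a(h-Kr^\kappa)}$, this says
$$w_h(s+s')\le\eta_h\,w_h(s)\,w_h(s'). \tag{8}$$
Consequently, functions $f,f'$ of order at least $r$ on disjoint sets of variables satisfy
$$|ff'|_h\le\eta_h\,|f|_h\,|f'|_h. \tag{9}$$
Since $Kr^\kappa\ge h_r+K_0r$, we also have
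$$\sum_h\eta_h\le\frac1{1-e^{-a}}\sum_{r\ge1}e^{-aK_0r}. \tag{10}$$
This tends to zero as $K_0\to\infty$, uniformly in $g$ and $R$.

**Proposition 5.** *Let $g\le 1/2$, and let $K_0=K_0(n,k)$ be large enough. For each $0\le h\le h_R+1$ there is a density $1+\Delta_h$ on the leaves of the depth-$h$ tree such that:*

1. *it is supported on $\{F_h=1\}$ and is invariant under the automorphisms of the tree;*
2. *$|\Delta_h|_h\le1$;*
3. *$\Delta_h$ has order greater than $r$ whenever $h>h_r$.*

*Proof.* Start with $\Delta_0=z/g-1$, for which $|\Delta_0|_0\le e^{\ell/2-W(1)}=\zeta$. Write $\theta=k/(n-k)$. By (10), we may assume that every $\eta_h$ is at most $\min(1,1/(4\theta))$.

*Adding a level.* Let $h$ be in stage $r$, so that $\Delta_h$ has order at least $r$. Below we choose an invariant density $1+\Xi_h$ such that $\Xi_h$ has order at least $r$ and $|\Xi_h|_h\le4\theta$.

Pick a uniformly random $k$-set $I$ of children of the new root. Sample the children independently, using $1+\Delta_h$ for those in $I$ and $1+\Xi_h$ for the others:
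$$1+\Delta_{h+1}=\mathbb E_I\prod_{i\in I}(1+\Delta_h)_i\prod_{i\notin I}(1+\Xi_h)_i.$$
Property 1 is preserved. Expanding the product gives
$$\Delta_{h+1}=\frac kn\sum_{i=1}^n(\Delta_h+\Xi_h/\theta)_i+\Pi_h, \tag{11}$$
where $\Pi_h$ collects the products of two or more factors. It has order at least $2r$. By (9), $|\Pi_h|_{h+1}\le M\eta_h$, where $M=2^n(1+4\theta)^n$.

The $n$ summands in (11) are orthogonal in each degree, and $(k/n)\sqrt n=e^a$. This factor is cancelled by the change from $w_h$ to $w_{h+1}$. Therefore
$$|\Delta_{h+1}|_{h+1}\le|\Delta_h+\Xi_h/\theta|_h+M\eta_h. \tag{12}$$

For $h<h_r$, take $\Xi_h=0$. For $h=h_r$, we shall arrange that
$$\Xi_h=-\theta\Delta_h^{=r}+E,\qquad E\text{ has order at least }2r,\qquad |E|_h\le\theta\zeta^r+8\theta^2\eta_h. \tag{13}$$
This implies $|\Xi_h|_h\le4\theta$. It also removes degree $r$ from (11), giving property 3.

Removing a homogeneous part cannot increase $|\cdot|_h$. Summing (12) over the steps taken so far thus gives
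$$|\Delta_{h+1}|_{h+1}\le\zeta+\sum_{q\ge1}\zeta^q+(M+8\theta)\sum_i\eta_i\le1$$
for large $K_0$. This is property 2. It remains to arrange (13) at $h=h_r$.

*Localizing degree $r$.* Put $h'=0$ if $r=1$, and $h'=\lfloor H(r/2)\rfloor+1$ otherwise. Then $h'\le h$.

Every step $i$ with $h'\le i<h$ belongs to a stage $q>r/2$, so $\Pi_i^{=r}=0$. Also $\Xi_i^{=r}=0$: if $\Xi_i\ne0$, then $q<r$, and by (13) its only degrees are $q$ and degrees at least $2q>r$. Iterating (11) gives
$$\Delta_h^{=r}=e^{-b(h-h')}\sum_v(\Delta_{h'}^{=r})_v,$$
where $v$ ranges over the $m=n^{h-h'}$ subtrees of depth $h'$. Define
$$\Psi=-\theta e^{-b(h-h')}\Delta_{h'}^{=r},\qquad\text{so that}\qquad\sum_v\Psi_v=-\theta\Delta_h^{=r}. \tag{14}$$

*Cancelling within one subtree.* We claim that there is an invariant density $1+\psi$ with
$$\psi^{\le2r}=\Psi,\qquad\|\psi-\Psi\|\le\|\Psi\|. \tag{15}$$
For $r=1$, we have $|\Psi|\le\theta e^{-bh}/g\le\theta e^{b-bK_0}\le1$ pointwise, so $\psi=\Psi$ works.

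Let $r\ge2$. Use property 2 at depth $h'$, the bounds $h\ge H(r)-1$ and $h'\le H(r/2)+1$, and the identity $a+b=by/2$. They give
$$\begin{aligned}
\|\Psi\|&\le\theta\exp\big(-bh+(a+b)h'+\tfrac b2H(r)\big)\\
&\le\theta\exp\big(a+2b-\tfrac b2[H(r)-yH(r/2)]\big)\\
&=\theta\exp\big(a+2b-aK_0r/2\big).
\end{aligned} \tag{16}$$
For large $K_0$, this is at most $\frac12\,225^{-2r}$ for every $r\ge2$.

To apply Lemma 4 we need the same bound on $\|\Psi\|_*$. Since $y/2\le r^{\kappa-1}$,
$$yH(r/2)\ge(K-K_0)r^\kappa\ge(\ell/b+K_0)r.$$
The number of variables of $\Psi$ therefore satisfies $n^{h'}\ge(4/g)^r\ge r\sigma^{-2r}$. The function $\Psi$ is homogeneous of degree $r$ and invariant under a transitive group. Hence, for every leaf $i$,
$$\sum_{S\ni i}\hat\Psi(S)^2=r\,n^{-h'}\|\Psi\|^2\le\sigma^{2r}\|\Psi\|^2.$$
By (3), $\|\Psi\|_*=\|\Psi\|$. Lemma 4, with degree bound $2r$, proves (15).

*Combining the subtrees.* Set $1+\Xi_h=\prod_v(1+\psi_v)$, which is an invariant density. Write
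$$Y=\sum_v\psi_v=-\theta\Delta_h^{=r}+J,\qquad Z=\Xi_h-Y.$$
Both $J$ and $Z$ have order at least $2r$. By orthogonality, (14) and (15),
$$\|J\|\le\sqrt m\,\|\Psi\|=\theta\|\Delta_h^{=r}\|\le\theta/w_h(r).$$
Since $W$ has slope at least $bK_0/2$, we get $|J|_h\le\theta\sum_{s>2r}\zeta^{s-r}\le\theta\zeta^r$. In particular, $|Y|_h\le2\theta$.

The function $Z$ is the sum, over $j\ge2$ and $s_1,\dots,s_j\ge r$, of
$$\sum_{v_1<\dots<v_j}\ \prod_{i=1}^j\psi_{v_i}^{=s_i}.$$
For fixed $s_1,\dots,s_j$, these summands are orthogonal. Their sum is homogeneous of degree $\sum_i s_i$ and has norm at most $\prod_i\big(\sqrt m\,\|\psi^{=s_i}\|\big)=\prod_i\|Y^{=s_i}\|$. By (8),
$$|Z|_h\le\sum_{j\ge2}\eta_h^{j-1}(2\theta)^j\le8\theta^2\eta_h.$$
Thus $E=J+Z$ satisfies (13). ∎

*Proof of the right side of (2) and of the first claim in Theorem 2(a).* Take $R=t$ in Proposition 5. It gives a perfect $(t,g)$-ensemble of depth $h_t+1\le Kt^\kappa$. Hence
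$$G(d,t,g)=1\qquad\text{if }g\le\tfrac12\text{ and }d\ge t^\kappa(\ell/b+2K_0). \tag{17}$$
Apply this with $g=e^{2bK_0}(k/n)^{d/t^\kappa}$. If that number exceeds $1/2$, the right side of (2) is trivial for $C\ge2e^{2bK_0}$. The claim in Theorem 2(a) follows from (17) and monotonicity in $g$. ∎

*Proof of the lower bound in Theorem 2(b).* By monotonicity, assume $g\le1/2$. Take $R=\lceil d^{1/\kappa}\rceil$, so that $h_R\ge d$, and put $\Phi=\Delta_d^{\le t}$.

The definition of $W$ gives $W(t)=O(tR^{\kappa-1})$. Also $d\le t\,d^{1-1/\kappa}$, because $d\le t^\kappa$. By property 2,
$$\|\Phi\|_*\le\sigma^{-t}e^{ad+W(t)}\le\exp\big(O(t\,d^{1-1/\kappa})\big).$$
So Lemma 4 applies to $-\varepsilon\Phi$, with degree bound $t$, for some $\varepsilon=\exp(-O(t\,d^{1-1/\kappa}))$. If $1+\psi$ is the resulting density, then
$$\frac{\varepsilon(1+\Delta_d)+(1+\psi)}{1+\varepsilon}$$
has no components in degrees $1,\dots,t$. It is a $(t,g)$-ensemble of performance at least $\varepsilon/(1+\varepsilon)$. ∎

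## 4 Examples & Ramifications

**Example 2 (Three-way votes).** With $N=n^d$ members and $t$ a power of two, Theorem 1 reads
$$g_{\min}=\Theta\big(N^{-1/(2t)^\kappa}\big).$$
For $n=3$ and $k=2$, the values $t=1,2,4$ give approximately $N^{-0.369}$, $N^{-0.136}$ and $N^{-0.050}$. No fixed order of independence prevents arbitrarily weak classifiers from forming a perfect hierarchy.

**Example 3 (The worst case).** Under simple majority, errors propagate by the same rule as correct votes. The worst performance of a $(t,g)$-ensemble is therefore $1-G(d,t,1-g)$. For fixed $1/2<g<1$, Theorem 2 gives constants $c,C>0$ with the following properties.

- If $t\ge C(\log N)^{1/\kappa}$, every $(t,g)$-ensemble has performance at least $1-N^{-c}$.
- If $t\le c(\log N)^{1/\kappa}$, some $(t,g)$-ensemble is wrong on every pattern.

The exponent $1/\kappa$ is about $0.695$ for committees of three and $0.604$ for committees of five.

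**Example 4 (Other committee rules).** Both theorems hold for any monotone rule on $n$ voters that has a transitive symmetry group and whose smallest winning coalition has size $k$, with $\sqrt n<k<n$. The upper bound uses only that a correct node has at least $k$ correct children. In the construction, let $I$ be a random image of a smallest winning coalition, and use the tree automorphisms that respect the rule.

For instance, seven voters whose minimal winning coalitions are the lines of the Fano plane give $\kappa\approx1.20$.

## 5 Related work

The case $t=1$ follows by iterating Matan's (1996) theorem. Ruta and Gabrys (2002) study the limits of multistage voting with unrestricted dependence. The quantity $g_{\min}(d,1)$ is also the load of the hierarchical quorum system (Naor & Wool 1998).

For flat votes, Hansen and Salamon (1990) treat independent members, and Kuncheva et al. (2003) relate the limits to pairwise dependence. The C-bound (see Germain et al. 2015) is a second-moment bound of the kind that Lemma 3 iterates. Häggström, Kalai and Mossel (2006) show that recursive majority can fail to aggregate dependent votes drawn from an Ising model.

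The closest work is that of Benjamini, Gurel-Gurevich and Peled (2012). They ask how much independence preserves the threshold of a monotone function, a quantity they call $K_1$, and they use polynomial majorants to study it. They show that pairwise independence suffices for a fixed number of levels of large majorities, whereas the tribes function needs order $\log N$. For percolation on trees, they also raise the order of independence in stages, using a construction from coding theory. Example 3 determines the order of $K_1$ for recursive majority with fixed committee size. We know of no earlier bound giving either the superlinear depth in Theorem 2 or a construction of matching depth.

Repairing a distribution by mixing in one with opposite low-degree coefficients appears in Alon, Goldreich and Mansour (2003). O'Donnell and Zhao (2018) obtain a sharp form for unbiased bits using hypercontractivity. Lemma 4 is a biased analogue of their result, and the final mixture in Section 3 follows their method. Inequality (4) is what keeps the constants in Theorem 1 independent of the members' performance.

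## 6 Discussion

For $t$ a power of two, $t$-wise independence replaces the depth $d$ in Matan's hierarchical gain $(n/k)^d$ by $d/t^\kappa$, as far as perfect performance is concerned. Theorem 1 shows that only a constant factor remains to be improved.

The exponent reflects two competing effects. Each level dilutes a correlation by the factor $k/n$, which eventually allows it to be cancelled. Each level also makes $n$ copies of it, so its total norm grows by $k/\sqrt n$. Products of these copies create correlations of twice the degree, which take longer to remove. The two effects balance in (16) precisely when $2^\kappa=\ln n/\ln(n/k)$.

The bounds are asymptotic, and we have not tried to make the constants small. When $t$ is not a power of two, the exponents in (2) differ by a factor less than $y$, and we do not know the exact one. Irregular trees and the range $k\le\sqrt n$ are not covered. Neither is the critical performance $g=g_*$, which Benjamini, Gurel-Gurevich and Peled pose as a separate question for three-way votes.
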